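# Control refinement for uncertain linear DAE systems: A finite horizon test and a threshold for linear controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control refinement transfers a controller from an abstract model to a concrete system of difference algebraic equations (DAE). We study exact refinement when the concrete system is observed through sensors and is only known to belong to a family of discrete-time linear DAE systems. Signals are unconstrained and initial states range over subspaces. The problem includes robust model matching and robust disturbance decoupling by measurement feedback.

We first allow all causal controllers. For any family with at most $n$ joint concrete and abstract states, $p$ inputs and $q$ measurements, refinement is possible forever if and only if it is possible for $(n+2)^2(p+q)^2$ steps. A finite dimensional, generally discontinuous, controller then suffices, and existence is decidable for semialgebraic families with rational data. For finite families of detectable rational models, existence remains decidable when square summable exogenous signals must produce square summable states and inputs.

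We then restrict to linear time-invariant controllers of arbitrary finite order and find a sharp threshold. Without a stability requirement, existence is decidable for up to four rational models. For five models it is undecidable, with or without stability.

## I. Introduction

Models of industrial processes and mechanical systems often combine difference equations with algebraic constraints. Controllers for such DAE systems are easier to design on a simple abstract model, after which they must be refined to the concrete one. Chen [1] and Chen, Haesaert, Abate and Weiland [2] do this with behaviors and simulation relations, in the spirit of hierarchical control [3]. The control architectures belonging to different simulation relations are classified in [4].

The refined controller of [1], [2] uses the matrices and the full state of the concrete system. In applications, a single abstract model stands for many concrete ones, which differ through perturbations, operating modes or faults, and only some variables are measured. The controller may then have to learn about the plant without ever violating the specification.

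For one known linear plant, the corresponding problems are solved by geometric control theory [5]–[7]. For families, conditions based on common invariant subspaces are given in [8]–[10]. They concern prescribed feedback structures. We know of no earlier decision procedure that covers all causal controllers. For linear controllers, a related negative result is that simultaneous stabilizability of three plants has no test by finitely many rational operations and sign checks [11]; see also [12]. That result does not assert algorithmic undecidability.

In this paper, we show that exact refinement by causal controllers is determined on a finite horizon that does not depend on the size of the family (Theorem 4). For finite detectable families we also obtain a decidable criterion for refinement with $\ell^2$ stability (Theorem 5). For linear time-invariant (LTI) controllers without a stability requirement, we locate the boundary of decidability between four and five models (Theorem 9).

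Several ingredients are classical. We use knowledge sets as in games with incomplete information [13], unfalsified models as in [14], and switching with growing thresholds as in [15], [16]. The step behind Theorem 4 is new to our knowledge: a trajectory shared by all unfalsified models can be subtracted without changing the control problem. The threshold for LTI controllers rests on the four subspace theorem [17]–[19], the decidability of real Laurent series [20], [21], and a theorem of Denef [22]. It parallels the universality of quiver Grassmannians of wild quivers [23].

Section II formulates the problems, and Section III describes what the controller can know. Sections IV, V and VI treat exact, stable and linear refinement, and Section VII concludes. Proofs and computation details are in the appendices.

### Notation

- Time is $\mathbb N_0$, and $\ell^2$ is the space of square summable signals.
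- Signals are identified with power series in the **delay** $z$. A matrix over $\mathbb K=\mathbb R(z)$ is *causal* if it has no pole at $0$, and *stable* if it has no pole in $|z|\le1$.
- $E^+$ is the pseudoinverse of $E$.
- A family of models is *semialgebraic with rational data* if its matrices range over a set given by a Boolean combination of polynomial inequalities over $\mathbb Q$. Subspaces are given as images of matrices.

## II. Framework & Problem statement

### A. Uncertain DAE & control refinement

The concrete system is one of the systems
$$E_\theta x(t+1)=A_\theta x(t)+B_\theta u(t),\qquad y=C_\theta x,\qquad m_c=C'_\theta x, \tag{1}$$
where $\theta\in\Theta$ is constant and unknown and $m_c$ is the sensor signal. The matrices $E_\theta$ may be singular or rectangular. Freedom in $x(t+1)$ that the controller may fix, as in [1], is represented by extra equations and inputs. The remaining freedom is resolved by the environment.

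The abstract system is given in driving variable form [1],
$$x_a(t+1)=A_dx_a(t)+B_ds_a(t),\qquad y_a=C_ax_a .$$
The pair $(x(0),x_a(0))$ lies in a subspace that may depend on $\theta$. The controller reads $m=(m_c,x_a,s_a)$ and selects $u$. We require that (1) never blocks and that $y=y_a$, for all $\theta$, all $s_a$ and all choices of the environment. Then every abstract controller is refined, since each controlled concrete output behavior is contained in the controlled abstract one.

System (1) can move exactly when $(I-E_\theta E_\theta^+)(A_\theta x+B_\theta u)=0$. Its successors then form $E_\theta^+(A_\theta x+B_\theta u)+\ker E_\theta$. Put $\xi=(x,x_a,s_a)$. Collect the component in $\ker E_\theta$ and $s_a(t+1)$ in $d(t)$, and collect the blocking residual and $y-y_a$ in $e(t)$. This gives the *joint model*
$$\begin{aligned}\xi(t+1)&=F_\theta\xi(t)+G_\theta u(t)+N_\theta d(t),\qquad \xi(0)\in\Xi^0_\theta,\\ m(t)&=M_\theta\xi(t),\qquad e(t)=H_\theta\xi(t)+J_\theta u(t),\end{aligned} \tag{2}$$
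where $\Xi_\theta^0$ is a subspace. The requirement becomes $e=0$.

From now on we work with an arbitrary nonempty family (2), with $\xi\in\mathbb R^n$, $u\in\mathbb R^p$, $m\in\mathbb R^q$ and $n,p,q\ge1$. Smaller models are padded with zero states.

**Definition 1.** A *history of length $t$* is a sequence $h=(m(0),u(0),\dots,u(t-1),m(t))$. A *controller* is any map from histories to inputs. It is

1. *exact on horizon $T$* if $e(t)=0$ for $t<T$ on every closed loop trajectory of every model, and *exact* if this holds for all $T$;
2. *stabilizing* if $\xi,u\in\ell^2$ on every closed loop trajectory with $d\in\ell^2$;
3. *LTI* if $u=Km$ for a causal $K\in\mathbb K^{p\times q}$.

### B. Problem statement

**Problem 1.** Decide whether the family (2) has an exact controller.

**Problem 2.** Decide whether it has an exact stabilizing controller.

**Problem 3.** Decide whether it has an exact LTI controller.

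## III. Models, Behavior & Properties

We first show that the relevant past consists of a set of models and a finite window of data. We then build a transition system on these objects.

### A. Unfalsified models

A *run* of $\theta$ of length $t$ is a solution of the equations in (2) on $0,\dots,t$, from any state, with $e(0)=\dots=e(t-1)=0$. It is *initial* if $\xi(0)\in\Xi_\theta^0$, and *silent* if its history is zero.

Let $\Xi_\theta(h)$ be the set of last states of initial runs with history $h$. The *unfalsified* models form
$$S(h)=\{\theta\mid \Xi_\theta(h)\ne\emptyset\}.$$

Let $\Omega$ be the space of histories of length $n$, of dimension $\nu=n(p+q)+q$. The *window* of a history of length at least $n$ is its final segment in $\Omega$. A *step* is a triple $(\omega,u,m)\in\Omega\times\mathbb R^p\times\mathbb R^q$, regarded as a history of length $n+1$. Its window is denoted by $\sigma(\omega,u,m)$. The histories of the runs of $\theta$ of length $n+1$ form a subspace $\mathfrak B_\theta$ of steps.

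Call $\theta$ *degenerate* if some silent run from $0$ ends outside $\ker H_\theta$.

**Lemma 1.** *If some model is degenerate, no controller is exact on horizon $n+1$. Otherwise, let $h$ have length at least $n$ and window $\omega$, and let $\theta\in S(h)$. Then:*

1. *$\theta\in S(h,u,m)$ if and only if $(\omega,u,m)\in\mathfrak B_\theta$.*
2. *$H_\theta\xi+J_\theta u=0$ for all $\xi\in\Xi_\theta(h)$ if and only if $(\omega,u,m)\in\mathfrak B_\theta$ for some $m$.*

### B. Transition systems and simulation relations

A *position* is a pair $(S,\omega)$ with $S\subseteq\Theta$ and $\omega\in\Omega$. The position of a history consists of $S(h)$ and its window. An input $u$ is *safe* at $(S,\omega)$ if for each $\theta\in S$ there is an $m$ with $(\omega,u,m)\in\mathfrak B_\theta$. The *$u$-successors* are
$$\big(\{\theta\in S\mid(\omega,u,m)\in\mathfrak B_\theta\},\ \sigma(\omega,u,m)\big),\qquad m\in\mathbb R^q .$$

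**Definition 2.** Let $\mathcal R_0$ be the set of all positions. Let $\mathcal R_{k+1}$ consist of the positions having a safe input whose successors all lie in $\mathcal R_k$. These sets decrease, and we put $\mathcal R=\bigcap_k\mathcal R_k$. An input is *winning* if it is safe and its successors all lie in $\mathcal R$.

In the refinement problem the window contains the abstract state. Thus $\mathcal R$ acts as a simulation relation between the abstract system and the knowledge about the concrete one, and winning inputs act as its interface.

An *$S$-path* is a sequence of consecutive steps in $\bigcap_{\theta\in S}\mathfrak B_\theta$. Let $P_S$ be the subspace of first steps of infinite $S$-paths. We call these steps *persistent*. Let $L_S\subseteq\Omega$ be the subspace of windows from which they start.

**Lemma 2** (Superposition).

1. *If $S'\subseteq S$, an input winning at $(S,\omega)$ is winning at $(S',\omega)$.*
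2. *Let $(\omega_0,u_0,m_0)\in P_S$. Then $(S,\omega)\in\mathcal R_k$ if and only if $(S,\omega+\omega_0)\in\mathcal R_k$. Moreover, $u$ is winning at $(S,\omega)$ if and only if $u+u_0$ is winning at $(S,\omega+\omega_0)$.*
3. *A window that starts an $S$-path of length $\nu$ belongs to $L_S$.*

## IV. Exact control refinement for uncertain DAEs

### A. Termination of the iteration

For fixed $S$, the windows with $(S,\omega)\in\mathcal R_k$ are described by both equations and inequations, so the usual dimension count does not apply directly. Superposition nevertheless forces the iteration to stop.

**Proposition 3.** *For every family, $\mathcal R=\mathcal R_\kappa$ with $\kappa=(\nu+1)(\nu+p+q+1)$. In particular, every position in $\mathcal R$ has a winning input.*

### B. Main result: a finite horizon test

**Theorem 4.** *Consider any finite or infinite family (2), and let $T=(n+2)^2(p+q)^2$. The following are equivalent.*

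1. *There is a controller that is exact on horizon $T$.*
2. *There is an exact controller.*
3. *There is an exact controller that, from time $n$ on, is a fixed function of the initial history of length $n$, the current window, and the Gram matrix of the steps observed so far.*

*For semialgebraic families with rational data these conditions are decidable. When they hold, a semialgebraic controller as in 3 can be computed.*

The next example shows that learning can be essential.

**Example 1.** Let $x_i(t+1)=\theta u_i(t)$ for $i=1,2$, with $y=x_1$ and $m_c=x_2$. Let $y_a=z^2s_a$, let both systems start at rest, and let $\Theta\subseteq\mathbb R\setminus\{0\}$ have at least three elements.

A unit impulse in $u_2$ reveals $\theta$ at time $1$. The input $u_1=zs_a/\theta$ then gives an exact stabilizing controller. An exact LTI controller would require
$$k_1+\frac{k_2\,\theta z\,k_3}{1-\theta zk_4}=\frac z\theta\qquad(\theta\in\Theta)$$
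with fixed $k_i\in\mathbb K$. After clearing denominators, this has degree at most two in $\theta$ and so holds identically. It fails at $\theta=0$. Hence no exact LTI controller exists. ∎

## V. Stable control refinement for uncertain DAEs

In this section $\Theta$ is finite and each pair $(M_\theta,F_\theta)$ is detectable. In a refinement problem, one first stabilizes the abstract system through its driving variable, as in [1].

### A. Rigid sets and blind pairs

For $S\neq\emptyset$ put $U_S=\{u\mid (0,u,m)\in P_S\text{ for some }m\}$. Choose a linear map $\Phi_S:\Omega\to\mathbb R^p$ such that, for $\omega\in L_S$, the inputs of the persistent steps from $\omega$ form $\Phi_S\omega+U_S$. Let $Y_S$ be the set of winning inputs at $(S,0)$.

We call $S$ *rigid* if $Y_S=U_S$. For a rigid $S$ and $\theta\in S$, consider the linear system with state $\eta=(\xi,\omega)$, input $v\in U_S$ and output $\rho$:
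$$\begin{aligned}u&=\Phi_S\omega+v,&\xi^+&=F_\theta\xi+G_\theta u+N_\theta d,\\ \omega^+&=\sigma(\omega,u,M_\theta\xi^+),\quad&\rho&=\Pi_S(\omega,u,M_\theta\xi^+).\end{aligned} \tag{3}$$
Here $\xi^+,\omega^+$ are the next values and $\Pi_S$ is a linear map with kernel $P_S$.

**Definition 3.** The pair $(S,\theta)$ is *blind* if the transfer matrix from $v$ to $\rho$ is zero. In that case let $\bar\eta$ be the class of $\eta$ modulo the subspace reachable through $v$. Neither $\bar\eta$ nor $\rho$ depends on $v$. A state is *bad* for $(S,\theta)$ if, starting there, some $d\in\ell^2$ gives $\rho\equiv0$ and $\bar\eta\notin\ell^2$.

A history $h$ of length $n$ is *good* if $(S(h),h)\in\mathcal R$ and no state $(\xi,h)$ with $\xi\in\Xi_\theta(h)$ is bad for a blind pair $(S,\theta)$ with $S\subseteq S(h)$.

### B. Main result: refinement with stability

**Theorem 5.** *A finite family of detectable models has an exact stabilizing controller if and only if no model is degenerate and some controller, exact on horizon $n$, generates only good histories of length $n$. For rational data this condition is decidable.*

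**Example 2.** Consider two scalar models at rest. The first has $m=zd$ and $e=0$. The second has $m=z(1-2z)d$ and $e=u-zd$. Each alone has an exact stabilizing controller in the sense of Definition 1.

The second model explains every measurement sequence of the first, so exactness for both forces $u=m/(1-2z)$. This controller is exact. In the first model, however, an impulse in $d$ makes $u$ diverge. Thus Problem 1 is solvable for the pair and Problem 2 is not. ∎

## VI. Control refinement by linear controllers

### A. Conversion to a subspace problem

Write $\Xi^0_\theta=\operatorname{im}\Gamma_\theta$, and let $\delta$ collect the coordinates of $\xi(0)$ and the signal $d$. Then
$$\xi=(I-zF_\theta)^{-1}\big(zG_\theta u+[\Gamma_\theta\ \ zN_\theta]\delta\big).$$
Hence $m=T_{mu}u+T_{m\delta}\delta$ and $e=T_{eu}u+T_{e\delta}\delta$, with causal matrices that depend on $\theta$ and $T_{mu}(0)=0$. Over $\mathbb K$, put $a_\theta=\operatorname{rank}T_{m\delta}$ and
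$$\mathcal T_\theta=\{(m,u)\mid \exists\delta:\ m=T_{mu}u+T_{m\delta}\delta,\ \ T_{eu}u+T_{e\delta}\delta=0\}.$$

**Lemma 6.** *A causal $K$ is exact for model $\theta$ if and only if $\ker T_{m\delta}\subseteq\ker T_{e\delta}$ and $\dim(\operatorname{graph}K\cap\mathcal T_\theta)\ge a_\theta$.*

### B. Four models

For four models, all solutions of these dimension conditions can be parametrized.

**Proposition 7.** *Let $\mathcal T_1,\dots,\mathcal T_4\subseteq\mathbb K^{q+p}$ be subspaces defined over $\mathbb Q(z)$, and let $a_1,\dots,a_4\in\mathbb N_0$. One can compute finitely many $(q+p)\times q$ matrices $f_i(\alpha)$, polynomial in a vector $\alpha$ of parameters in $\mathbb K$, with the following property. The $q$-dimensional subspaces $C$ satisfying $\dim(C\cap\mathcal T_j)\ge a_j$ for all $j$ are exactly the images of the matrices $f_i(\alpha)$ of rank $q$. The coefficients of the $f_i$ are rational functions of $z$ with real algebraic coefficients.*

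### C. Five models

Let $Q_0,\dots,Q_4\in\mathbb Q[z]^{l\times l}$ and $\Delta=\operatorname{diag}(1,\dots,l)$. Take the abstract system $y_a=z(s_a,0)$ with $s_a(t)\in\mathbb R^l$. The concrete systems have input $u=(u_0,u_1,u_2)$, in blocks of size $l$. Four of them are
$$m_c=z\Lambda u_0,\qquad y=z(u_0,\ u_2-\Lambda u_1),\qquad \Lambda\in\{0,I,2I,\Delta\}, \tag{4}$$
and the fifth is
$$m_c=zQ_1u_1+z^2Q_2u_0,\qquad y=z(u_0,\ Q_0u_2+zQ_3u_1+z^2Q_4u_0). \tag{5}$$
All these systems are realized by shift registers that start at rest. Thus $E_\theta=I$ and $A_\theta$ is nilpotent.

**Proposition 8.** *The family (4), (5) has an exact LTI controller if and only if*
$$Q_0X(Q_1X+Q_2)+Q_3X+Q_4=0 \tag{6}$$
*has a causal diagonal solution $X\in\mathbb K^{l\times l}$. If $X$ is stable, the controller can be chosen stable and stabilizing.*

### D. Main result: the threshold

**Theorem 9.** *Consider finite families (2) with rational data.*

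1. *For at most four models, existence of an exact LTI controller is decidable.*
2. *For five models it is undecidable, and so is existence of an exact stabilizing LTI controller. This holds already for the disturbance-free finite impulse response plants (4), (5).*

The dimensions of the models are part of the input in both statements.

## VII. Conclusions

For linear DAE families of bounded order with unconstrained signals, exact refinement by causal controllers is a finite horizon property. It is decidable for semialgebraic families with rational data, and with $\ell^2$ stability for finite detectable ones. Restricting the controller to be LTI destroys decidability at exactly five models.

The decision procedures use quantifier elimination, and we make no claim of efficiency. The causal controllers test exact equalities, so they tolerate only the noise modelled by $d$. Our stability notion asserts neither a uniform gain nor Lyapunov stability. Two cases are not settled here: stable refinement for infinite families, and stable LTI refinement for two to four models. The latter includes simultaneous stabilization of three scalar plants.

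## Appendix I. Proofs

### A. Proof of Lemma 1

Fix $\theta$. Let $V_k$ and $W_k$ be the subspaces of first and last states of silent runs of length $k$. Let $Z_k\subseteq W_k$ consist of the last states of those that start at $0$. The chains $V_k,W_k$ decrease and $Z_k$ increases. In each chain, a term determines the next by a fixed rule. So all three are constant for $k\ge n$, with values $V,W,Z$.

Suppose $H_\theta Z\ne0$. Add to any closed loop trajectory a silent run of length $n$ from $0$ that ends outside $\ker H_\theta$. The history of length $n$ is unchanged, but $e(n)$ changes. This proves the first assertion.

Next we show
$$W\subseteq V+Z. \tag{7}$$
Send $\xi\in V\cap W$ to the class modulo $Z$ of the last state of a silent run of length $n$ from $\xi$. This is a well-defined linear map to $W/Z$. It vanishes on $V\cap Z$, because $Z_{2n}=Z$. It is onto, because each point of $W=W_{2n}$ ends a silent run of length $2n$, whose middle state lies in $V\cap W$. Hence
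$$\dim W/Z\le\dim (V\cap W)/(V\cap Z)=\dim\big((V\cap W)+Z\big)/Z,$$
which gives (7). Since $V\subseteq\ker H_\theta$, a nondegenerate model has $H_\theta W=0$.

In part 1, necessity is immediate. Conversely, take an initial run with history $h$ and last state $\xi$. Take also a run with history $(\omega,u,m)$, and let $\xi'$ be its penultimate state. The two runs differ over the window $\omega$ by a silent run. By (7), $\xi'-\xi=v+\zeta$ with $v\in V$ and $\zeta\in Z$.

Adding to the initial run a silent run from $0$ to $\zeta$ shows that $\xi'-v\in\Xi_\theta(h)$. Now subtract the first transition of a silent run starting at $v$ from the last transition of the second run. The result is a transition from $\xi'-v$ with input $u$, zero error and next measurement $m$. Thus $\theta\in S(h,u,m)$.

For part 2, any two points of $\Xi_\theta(h)$ differ by an element of $W\subseteq\ker H_\theta$. So the error vanishes at all of them if and only if it vanishes at one. This means that $\theta\in S(h,u,m)$ for some $m$, and part 1 applies. ∎

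### B. Proof of Lemma 2

Removing models preserves safety and only removes models from each successor. By induction it preserves membership in every $\mathcal R_k$. This gives part 1.

For part 2 and $\theta\in S$, linearity gives
$$(\omega,u,m)\in\mathfrak B_\theta\iff(\omega+\omega_0,u+u_0,m+m_0)\in\mathfrak B_\theta .$$
So safe inputs correspond under translation by $u_0$. Corresponding successors have the same model set $S'\subseteq S$, and their windows differ by $\sigma(\omega_0,u_0,m_0)\in L_S\subseteq L_{S'}$. Induction on $k$, for all $S$ at once, proves the first claim. The claim about winning inputs follows.

For part 3, the windows that start an $S$-path of length $k$ form a decreasing chain of subspaces of $\Omega$, in which each term determines the next. The chain is constant from $k=\nu$. Every window in the limit has a step that leads back into the limit, so it starts an infinite path. ∎

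### C. Proof of Proposition 3

Say that a position has *rank* $k$ if it lies in $\mathcal R_k\setminus\mathcal R_{k+1}$. If $k\ge1$, such a position has a safe input whose successors all lie in $\mathcal R_{k-1}$. They cannot all lie in $\mathcal R_k$, so one has rank $k-1$. A position of rank $k$ therefore starts a sequence of $k+1$ successive positions of ranks $k,k-1,\dots,0$. We bound its length in two stages.

*The model set changes at most $\nu+p+q$ times.* All earlier steps of the sequence belong to $\mathfrak B_\theta$ for every model $\theta$ still present. A step in their span therefore removes no model. So each change increases the dimension of this span.

*A model set $S$ occupies at most $\nu+1$ positions.* If it occupied $\nu+2$, the first two windows would both start $S$-paths of length $\nu$. By Lemma 2 they would lie in $L_S$, and both positions would have the rank of $(S,0)$. But their ranks differ.

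Hence $k+1\le\kappa$. No position has rank $\kappa$, so $\mathcal R_\kappa=\mathcal R_{\kappa+1}=\mathcal R$. ∎

### D. Proof of Theorem 4

Clearly 3 implies 2, and 2 implies 1. Assume 1. Since $p\ge1$, we have $\kappa\le(n+1)(n+2)(p+q)^2$, so $n+\kappa\le T$. By Lemma 1 no model is degenerate.

Let the controller generate histories against arbitrary measurement sequences. An initial run with such a history is a closed loop trajectory. By Lemma 1, the controller's input is therefore safe at all times $t$ with $n\le t<T$, and the position moves to a successor. Induction on $k$ shows that the position at time $t\ge n$ lies in $\mathcal R_k$ whenever $t+k\le T$. In particular, it lies in $\mathcal R$ at time $n$.

Use the given controller before time $n$. Afterwards use a winning input chosen as a function of the position. By Proposition 3 this can continue forever, and by Lemma 1 the resulting controller is exact. Let $h_t$ be the history at time $t$, and let $D_t=\sum ww^{\top}$, summed over its steps $w$. Then
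$$S(h_t)=\{\theta\in S(h_n)\mid\operatorname{im}D_t\subseteq\mathfrak B_\theta\}. \tag{8}$$
This proves 3.

For a semialgebraic family, let $\psi_t$ state that $H_\theta\xi+J_\theta u(t)=0$ for all $\theta\in\Theta$ and $\xi\in\Xi_\theta(h_t)$. This is a first order formula over the reals. Condition 1 is the sentence
$$\forall m(0)\,\exists u(0)\cdots\forall m(T-1)\,\exists u(T-1):\ \psi_0\wedge\dots\wedge\psi_{T-1}, \tag{9}$$
which is decidable by Tarski's theorem [24]. By (8), membership in $\mathcal R_\kappa$ and being a winning input are also first order conditions on $h_n$, $D_t$, $\omega$ and $u$. Cylindrical algebraic decomposition [24] gives semialgebraic choices for the first $n$ inputs in (9) and for the winning inputs. ∎

### E. Proof of Theorem 5

By Lemma 2, $Y_S+U_S=Y_S$, and for $\omega\in L_S$ the winning inputs at $(S,\omega)$ form
$$\Phi_S\omega+Y_S. \tag{10}$$

*Necessity.* Take an exact stabilizing controller. No model is degenerate. As in the previous proof, its positions from time $n$ on lie in $\mathcal R$, so its inputs are winning.

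Suppose it generates a history $h$ of length $n$ for which $(\xi,h)$ is bad, where $\xi\in\Xi_\theta(h)$, the pair $(S,\theta)$ is blind and $S\subseteq S(h)$. Let model $\theta$ follow an initial run to $\xi$ with history $h$, and then apply the disturbance that witnesses badness.

We claim that $S$ stays unfalsified and the window stays in $L_S$. This holds at time $n$, because the first value of $\rho$ vanishes. If it holds at time $t$, the controller's input is winning at $(S,\omega)$ by Lemma 2. By rigidity and (10), it has the form $\Phi_S\omega+v$ with $v\in U_S$. Since $\rho$ does not depend on $v$, it is still zero. The step is therefore persistent, which proves the claim.

So the closed loop follows (3), with $d\in\ell^2$ and $\bar\eta\notin\ell^2$. But $\xi,u\in\ell^2$ implies $\eta\in\ell^2$, a contradiction.

*Sufficiency: the controller.* Use the given controller before time $n$. For each $\theta$, run from time $0$ a stable Luenberger observer with estimate $\hat\xi_\theta$, and put $\hat\eta_\theta=(\hat\xi_\theta,\omega)$. At a position $(S,\omega)\in\mathcal R$ with $S\ne\emptyset$, use one of two modes.

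(a) If $\omega\notin L_S$ or $S$ is not rigid, apply a winning input that belongs to no persistent step from $\omega$. If $\omega\notin L_S$, every winning input qualifies. Otherwise $Y_S$ is a nonempty union of cosets of $U_S$ and differs from $U_S$, so (10) provides one.

(b) If $S$ is rigid and $\omega\in L_S$, apply $u=\Phi_S\omega+v$, with $v\in U_S$ chosen by the supervisor below.

All these inputs are winning, so the controller is exact.

The supervisor restarts whenever mode (b) is entered or $S$ changes. It runs phases $k=1,2,\dots$, assigned cyclically to the models $\theta\in S$. Let $b_k$ be the value of $1+\|\hat\eta_\theta\|$ at the start of phase $k$.

- If $(S,\theta)$ is not blind, fix $v_\theta\in U_S$ and $j\ge0$ such that an impulse $v_\theta$ has a nonzero response in $\rho$ after $j$ steps. The phase consists of the input $kb_kv_\theta$ followed by $j$ zeros.
- If $(S,\theta)$ is blind, fix a feedback $\Psi_\theta$ that stabilizes (3) on the subspace reachable through $v$. Apply $v=\Psi_\theta\hat\eta_\theta$. End the phase once the sum of $\|m\|^2+\|u\|^2$ over it exceeds $kb_k^2$.

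*Sufficiency: stability.* Fix a closed loop trajectory of a model $\theta^*$ with $d\in\ell^2$. The observer error $\xi-\hat\xi_{\theta^*}$ is in $\ell^2$. The unfalsified set eventually takes a final value $S\ni\theta^*$. All steps from time $n$ on form an infinite $S$-path, so they are persistent for $S$.

Mode (a) therefore cannot occur once $S$ is reached. Hence $S$ is rigid and the supervisor eventually never restarts. Moreover, from time $n$ on the trajectory solves (3) for $(S,\theta^*)$ with $\rho\equiv0$.

Suppose there are infinitely many phases. Then $\theta^*$ is assigned phases with arbitrarily large $k$. Below, $c$ may depend on the trajectory but not on $k$.

If $(S,\theta^*)$ is not blind, consider $\rho$ at the last time of such a phase. It equals $kb_k$ times a fixed nonzero vector, plus the contributions of the starting state and of $d$, which have norm at most $cb_k$. For large $k$ this contradicts $\rho=0$.

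If $(S,\theta^*)$ is blind, then $\bar\eta\in\ell^2$, because the history at time $n$ is good. Split $\eta$ along the reachable subspace and a complement. During a phase of $\theta^*$, the reachable component obeys a stable linear system driven by $\bar\eta$, $d$ and the observer error, all of which lie in $\ell^2$. So the sum of $\|m\|^2+\|u\|^2$ over the phase is at most $cb_k^2$. For $k>c$ the phase never ends, again a contradiction.

There is thus a last phase. It is of the second kind, and its threshold is never exceeded. Hence $m,u\in\ell^2$, and detectability gives $\xi\in\ell^2$.

Decidability is shown in Appendix II. ∎

### F. Proof of Lemma 6

The matrix $I-T_{mu}K$ is invertible, since it equals $I$ at $z=0$. Testing initial states and impulses shows that $K$ is exact if and only if
$$T_{e\delta}+T_{eu}K(I-T_{mu}K)^{-1}T_{m\delta}=0. \tag{11}$$
This implies the kernel inclusion, which we now assume.

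The pairs $(m,Km)$ with $m=(I-T_{mu}K)^{-1}T_{m\delta}\delta$ form a subspace of dimension $a_\theta$ that contains $\operatorname{graph}K\cap\mathcal T_\theta$. By the kernel inclusion, such a pair lies in $\mathcal T_\theta$ exactly when the matrix in (11) annihilates $\delta$. The lemma follows. ∎

### G. Proof of Proposition 7

A *quadruple* is a finite dimensional $\mathbb K$-space $V$ with subspaces $V_1,\dots,V_4$. Call a linear map $f:V\to\mathbb K^{q+p}$ a *morphism* if $f(V_j)\subseteq\mathcal T_j$ for all $j$. The required subspaces $C$ are exactly the images of injective morphisms from quadruples with $\dim V=q$ and $\dim V_j=a_j$.

For a $k\times k$ matrix $R$, let $\mathcal M(R)$ be the space $\mathbb K^k\oplus\mathbb K^k$ with the subspaces
$$\{(v,0)\},\qquad\{(0,v)\},\qquad\{(v,v)\},\qquad\{(v,Rv)\}.$$

We use the **four subspace theorem** [17], [18], in its version for arbitrary fields [19]. *Every quadruple is isomorphic to $\mathcal D\oplus\mathcal M(R)$, where $R$ may be empty and $\mathcal D$ is a direct sum of members of an explicit list. The list is given by integer matrices and has finitely many members in each dimension.*

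Choose matrices $\Pi_j$ over $\mathbb Q(z)$ with kernels $\mathcal T_j$. A morphism from $\mathcal M(R)$ is a matrix $[g_1\ g_2]$ with
$$\Pi_1g_1=0,\quad\Pi_2g_2=0,\quad\Pi_3(g_1+g_2)=0,\quad\Pi_4(g_1+g_2R)=0 .$$
Stack $g_1$ and $g_2$ into $g$. The equations take the form $O_0g+O_1gR=0$, with $O_0,O_1$ independent of $R$ and $k$. Let an indeterminate $\lambda$ act on row vectors by right multiplication with $R$. The equation then reads $(O_0+\lambda O_1)g=0$.

Compute the Smith form of this pencil over $\mathbb Q(z)[\lambda]$. Let $\varphi$ be the product of its nonzero invariant factors. Let $\sum_iB_i\lambda^i$ consist of the columns of the right unimodular factor that belong to the zero columns of the Smith form. Then
$$g=\sum_iB_i\,Y R^i \tag{12}$$
is a solution for all $R$ and all $Y$ of the appropriate size. If $\varphi(R)$ is invertible, every nonzero invariant factor acts invertibly, and (12) gives all solutions.

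By the Fitting decomposition, any $R$ is similar to $R_1\oplus R_2$ with $\varphi(R_1)$ nilpotent and $\varphi(R_2)$ invertible. The matrix $R_1$ is similar to a direct sum of companion matrices of powers of irreducible factors of $\varphi$ over $\mathbb K$. There are finitely many such sums of each size. The monic factors have real algebraic coefficients. They are computed by clearing denominators, factoring in $z$ and $\lambda$ over the algebraic numbers, and pairing nonreal conjugates.

There are therefore finitely many choices of $\mathcal D$, of $R_1$ and of the size of $R_2$ that give the dimensions $(q;a_1,\dots,a_4)$. For each choice, the morphisms from $\mathcal D\oplus\mathcal M(R_1)$ form a computable linear space. Let $\alpha$ consist of coordinates on this space and the entries of $Y$ and $R_2$, and use (12) on $\mathcal M(R_2)$.

Each value of $\alpha$ gives a morphism from a quadruple of the required dimensions. Every such morphism occurs, up to an isomorphism of its source. ∎

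### H. Proof of Proposition 8

The abstract state is a fixed causal LTI function of $s_a$. So an LTI controller acts as $u_i=\alpha_is_a+\beta_im_c$ for $i=0,1,2$, with the same causal matrices in all five models. Exactness in (4) forces $u_0=s_a$ and $m_c=z\Lambda s_a$. Hence
$$\alpha_0+z\beta_0\Lambda=I,\qquad \alpha_2+z\beta_2\Lambda=\Lambda(\alpha_1+z\beta_1\Lambda).$$
For $\Lambda=\lambda I$ these equations have degree at most two in $\lambda$, and they hold for $\lambda=0,1,2$. Comparing coefficients and writing $X=\beta_2$ gives
$$u_0=s_a,\qquad u_1=zXs_a,\qquad u_2=Xm_c. \tag{13}$$

The choice $\Lambda=\Delta$ gives $X\Delta=\Delta X$, so $X$ is diagonal. In (5) we then have $m_c=z^2(Q_1X+Q_2)s_a$. The second block of $y$ is $z^3$ times the left side of (6), applied to $s_a$. Thus (6) is necessary.

Conversely, if $X$ is a causal diagonal solution of (6), the same computations show that (13) is exact. The sensors depend only on $u_0$ and $u_1$, so each closed loop is a cascade. It is stable when $X$ is stable. ∎

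### I. Proof of Theorem 9

*Part 1.* Repeat models until there are four, and check the kernel inclusions of Lemma 6. Split each matrix of Proposition 7 into its first $q$ rows $f_i^m$ and its last $p$ rows $f_i^u$. An exact LTI controller exists if and only if the inclusions hold and, for some $i$ and some $\alpha$ over $\mathbb K$,
$$\det f_i^m(\alpha)\ne0,\qquad f_i^u(\alpha)f_i^m(\alpha)^{-1}\in\mathbb R[[z]]^{p\times q}. \tag{14}$$

Condition (14) is open in the $z$-adic topology, and $\mathbb K$ is dense in the field $\mathbb R((z))$ of Laurent series. So (14) is solvable over $\mathbb K$ if and only if it is solvable over $\mathbb R((z))$.

By the **Ax–Kochen–Ershov theorem** [20], [21] and Tarski's theorem, *the first order theory of the valued field $\mathbb R((z))$, with a constant for $z$, is decidable.* Real algebraic constants are definable in this theory by a minimal polynomial and an isolating interval, since a real number is nonnegative exactly when it is a square in $\mathbb R((z))$. Hence the solvability of (14) is decidable.

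*Part 2.* We use **Denef's theorem** [22]. *No algorithm decides, for a polynomial $f\in\mathbb Z[w,x_1,\dots,x_k]$, whether $f(w,x)=0$ has a solution $x\in\mathbb R(w)^k$.*

Given $f$, consider the following system, with all unknowns in $\mathbb K$:
$$\tau^3+\tau_1^3=1,\qquad\gamma^3+\gamma_1^3=1,\qquad\gamma\gamma_2=1,\qquad f(\tau+\gamma z,x)=0 . \tag{15}$$
The Fermat cubic has genus one, so it has no nonconstant point over $\mathbb K$. Thus $\tau$ and $\gamma\ne0$ are real constants, and a solution of (15) yields a solution of $f=0$ through $w=\tau+\gamma z$.

Conversely, given a solution $x(w)$, choose a real $\tau$ that is not a pole and a small $\gamma>0$. Then $x(\tau+\gamma z)$ is stable. So (15) has a stable solution if $f=0$ is solvable, and no solution over $\mathbb K$ otherwise.

Introduce unknowns for partial products. This preserves both alternatives and turns (15) into equations
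$$c_i\,x_{a(i)}x_{b(i)}+\sum_jc_{ij}x_j+c_{i0}=0 \tag{16}$$
with coefficients in $\mathbb Q[z]$.

It remains to write (16) in the form (6). Let the diagonal entries of $X$ be the unknowns $x_j$ together with private copies $x_{(i,j)}$ for each equation $i$. Let row $i$ of $Q_0$ have ones in the columns $(i,j)$ and zeros elsewhere. Let the unused rows of $Q_0,Q_3,Q_4$ be zero. The entry of (6) in row $i$ and column $r$ is
$$\sum_jx_{(i,j)}\Big((Q_1)_{(i,j),r}\,x_r+(Q_2)_{(i,j),r}\Big)+(Q_3)_{ir}\,x_r+(Q_4)_{ir}=0 .$$
Different pairs $(i,r)$ involve disjoint sets of coefficients, so we may choose them independently.

- For $r=j$, make the entry read $x_{(i,j)}-x_j=0$.
- For $r=(i,b(i))$, make it read as equation $i$ of (16) in the private copies.
- Make all other entries read $0=0$.

The diagonal solutions of (6) are now the solutions of (16) together with their copies. By Proposition 8, the five models have an exact stabilizing LTI controller if $f=0$ is solvable, and no exact LTI controller otherwise. The construction is effective, so both problems are undecidable. ∎

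## Appendix II. Computation details

### A. The bad states

Fix a blind pair and write its quotient system as
$$\bar\eta^+=\bar F\bar\eta+\bar Nd,\qquad\rho=\bar C\bar\eta+\bar Dd .$$
Let $\mathcal X_1$ be the subspace of states that start a trajectory with $\rho\equiv0$ and $d\in\ell^2$. Let $\mathcal X_2\subseteq\mathcal X_1$ be the subspace of those that start one with, in addition, $\bar\eta\in\ell^2$. By linearity, the bad states form $\mathcal X_1$ if $0$ is bad, and $\mathcal X_1\setminus\mathcal X_2$ otherwise.

The space $\mathcal X_2$ is the largest stabilizable output-nulling subspace [7]. It is computed by restricting to the output-nulling trajectories and adding the reachable and stable subspaces of the resulting system.

The space $\mathcal X_1$ is the preimage of the corresponding subspace for the system reduced modulo the unobservable subspace of $(\bar C,\bar F)$. Indeed, the reduced state is a fixed linear function of finitely many present and future values of $\rho$ and $d$. It lies in $\ell^2$ whenever they do. Both spaces have computable real algebraic bases.

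To test whether $0$ is bad, use a Smith form to compute a polynomial basis $B(z)$ of the kernel of the transfer matrix from $d$ to $\rho$, with a polynomial left inverse. From the zero state, the signals $d\in\ell^2$ with $\rho\equiv0$ are exactly $Bd'$ with $d'\in\ell^2$. So $0$ is bad if and only if $(I-z\bar F)^{-1}\bar NB(z)$ is not stable.

### B. Deciding the condition of Theorem 5

Degeneracy is tested by computing $Z_n$. The objects $P_S$, $U_S$ and $\Phi_S$ are found by linear algebra. By Proposition 3, the sets $\{\omega\mid(S,\omega)\in\mathcal R\}$ and $Y_S$ are given by explicit first order formulas, so rigidity is decidable for each of the finitely many sets $S$. Blindness is the vanishing of a rational matrix.

Together with part A, this makes goodness a computable semialgebraic condition on $h_n$. The criterion of Theorem 5 is nondegeneracy together with
$$\forall m(0)\,\exists u(0)\cdots\exists u(n-1)\,\forall m(n):\ \psi_0\wedge\dots\wedge\psi_{n-1}\wedge(h_n\text{ is good}),$$
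which Tarski's theorem decides. ∎
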